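\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\title{On the exact conditions for the optimality of double barrier strategies for monotone jump diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\maketitle

\begin{abstract}
We determine when a double barrier strategy solves the bail-out dividend problem for every unit cost of capital, for a surplus process that is not spatially homogeneous. The surplus is a jump diffusion with locally Lipschitz coefficients, positive volatility and order-preserving jumps of either sign. Its mean drift $\mu$ and the discount rate $q$ satisfy $qx-\mu(x)\to\infty$. Double barrier strategies are optimal for all costs if and only if one function of the barrier level, computed from their expected net present values (NPVs), is non-decreasing. It follows that the classical condition $\mu'\le q$ is always necessary. It is sufficient when there are no negative jumps, but not in general. When the jumps are one-sided or affine in the state, we also find the exact condition on the coefficients for optimality at all costs, premium levels and solvency levels. For L\'evy jumps with claim hazard rate $\eta$ and a smooth drift with $\mu'<q$, it reads $\mu''(x)\le(q-\mu'(x))\inf_{0<t\le x}\eta(t)$.
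\end{abstract}

\section{Introduction}

In the bail-out dividend problem, shareholders receive dividends and inject capital, at a unit cost $\varphi>1$, so that the surplus never becomes negative. The double barrier strategy, which reflects the surplus at $0$ and at a level $a$, is known to be optimal in two quite different situations. The first is that of a spatially homogeneous surplus. See \cite{APP07} and \cite{BKY13} for L\'evy processes with one-sided jumps, \cite{Nob21} for jumps of both signs, and \cite{Nob26} for Markov additive processes. The second is that of a diffusion whose drift satisfies $\mu'\le q$, a condition going back to Shreve, Lehoczky and Gaver \cite{SLG84}. Zhu \cite{Zhu22} wrote the expected NPVs of double barrier strategies for diffusions in closed form. Under further conditions, he showed that one level is better than all other levels for every initial surplus. These works leave a basic question. Once spatial homogeneity is given up, for exactly which processes is a double barrier strategy optimal among all strategies?

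We study this question for jump diffusions whose drift, volatility and jumps all depend on the surplus. The jumps may have both signs and infinite variation. We assume that the coefficients are locally Lipschitz, that the volatility is positive, and that a jump does not reverse the order of two surplus levels. We also assume that the cost of carrying the reserve $x$, namely $H(x)=qx-\mu(x)$, tends to infinity. Here $\mu$ is the mean drift, jumps included.

The first answer concerns a fixed process. Let $V_D^a$ and $V_R^a$ be the expected NPVs of dividends and of injections at level $a$, and put
\[
\Phi(a)=(V_D^a)''(a-)\big/(V_R^a)''(a-).
\]
Theorem \ref{T1} says that a double barrier strategy is optimal for every $\varphi>1$ if and only if $\Phi$ is non-decreasing. When $H\ge H(0)$, this is also equivalent to the restricted optimality considered in \cite{Zhu22}, required for every $\varphi>1$. Moreover, optimality for every $\varphi$ forces $\mu'\le q$.

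The second answer is in terms of the coefficients. Let $K(x,y)$ be the expected shortfall below the level $y$ that jumps from $x$ cause per unit of time. Suppose that the jumps are one-sided or affine in the state; a more general compatibility condition is enough. Theorem \ref{T2} says that double barrier strategies are optimal for all costs, premium levels and solvency levels if and only if $H$ is non-decreasing and each $K(\cdot,y)$ is a convex function of $H$ on $(y,\infty)$. For L\'evy jumps with claim hazard rate $\eta$ and a smooth drift with $\mu'<q$, this becomes
\[
\mu''(x)\le\big(q-\mu'(x)\big)\inf_{0<t\le x}\eta(t),\qquad x>0 .
\]
The two known situations are thus cases of one criterion. That criterion also allows strictly convex drifts in the presence of claims, up to a sharp threshold.

Earlier results on this problem with state-dependent coefficients, such as \cite{SLG84,ZY16,Fer19,GMRR26}, give sufficient conditions for diffusions. The closest necessary and sufficient condition known to us is that of Saarinen \cite{Saa26}, for diffusions without jumps or capital injections. Several ideas used below come from elsewhere. Lemma \ref{L4} extends the factorization of $\partial_aV^a$ in \cite{Zhu22}. The comparison with a barrier placed at the current state is due to Loeffen \cite{Loe08}. The principle that a monotone index yields optimal thresholds appears, for restless bandits in discrete time, in \cite{NM20}. The proof of Theorem \ref{T2} uses the envelope method of \cite{ALL97} and a ratio condition of the type studied in \cite{QS12}. Since the volatility must be positive, we recover the results for L\'evy processes only when there is a Gaussian part.

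Section \ref{S2} introduces the process, the control problem and the double barrier strategy. Section \ref{S3} contains the two criteria. Section \ref{S4} applies them to L\'evy jumps and to the two models of \cite{Zhu22} with claims added.

\section{Preliminaries}\label{S2}

\subsection{Monotone jump diffusions and their stop-loss kernel}

Fix $q>0$ and a filtered probability space satisfying the usual conditions. Let it carry a Brownian motion $B$ and a Poisson random measure with $\sigma$-finite intensity $dt\,\lambda(dz)$, whose compensated version is $\tilde N$. Without control, the surplus follows
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t+\int j(X_{t-},z)\,\tilde N(dt,dz).
\]
The coefficients are needed only for states $x\ge0$. The following assumptions hold throughout.

\begin{assumption}[Regularity and non-degeneracy]\label{A1}
The functions $\mu$ and $\sigma$ are locally Lipschitz, $\sigma>0$, and $j$ is measurable. For every compact set of states there is a function $\bar\jmath$ with $\int(\bar\jmath\wedge\bar\jmath^{\,2})\,d\lambda<\infty$ such that, on this set,
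\[
|j(x,z)|\le\bar\jmath(z),\qquad |j(x,z)-j(x',z)|\le\bar\jmath(z)\,|x-x'|.
\]
\end{assumption}

\begin{assumption}[Monotonicity]\label{A2}
For every $z$, the map $x\mapsto x+j(x,z)$ is non-decreasing.
\end{assumption}

\begin{assumption}[Growth]\label{A3}
The function $H(x):=qx-\mu(x)$ tends to $+\infty$ as $x\to\infty$.
\end{assumption}

Assumption \ref{A2} holds automatically for diffusions and for L\'evy jumps $j(x,z)=z$. Define the \emph{stop-loss kernel} by
\[
K(x,y)=\begin{cases}\int\big(y-x-j(x,z)\big)^+\lambda(dz),&y<x,\\[2pt]
\int\big(x+j(x,z)-y\big)^+\lambda(dz),&y>x.\end{cases}
\]
By Assumption \ref{A2}, $K(\cdot,y)$ is non-decreasing to the left of $y$ and non-increasing to the right of $y$. The kernel is continuous off the diagonal. For $x$ in a compact set,
\begin{equation}\label{Kbar}
0\le K(x,y)\le\bar K(|x-y|),\qquad \bar K(t):=\int(\bar\jmath-t)^+d\lambda ,
\end{equation}
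where $\bar K$ is non-increasing and integrable near $0$. Hence $x\mapsto K(x,\cdot)$ is continuous into $L^1_{\rm loc}(\R)$.

Let $\cC$ be the class of $f\in C^1(\R)$ such that $f'$ is Lipschitz and $f''$ has compact support. For $f\in\cC$ and $x\ge0$, put
\begin{equation}\label{L}
\begin{aligned}
\cL f(x)&=\mu(x)f'(x)-qf(x)+\int\big[f(x+j(x,z))-f(x)-j(x,z)f'(x)\big]\lambda(dz)\\
&=\mu(x)f'(x)-qf(x)+\int K(x,y)f''(y)\,dy .
\end{aligned}
\end{equation}
The second line follows from Taylor's formula, and it shows that $\cL f$ is continuous. The generator $\G$ of $X$ is given by
\[
(\G-q)f=\tfrac12\sigma^2f''+\cL f .
\]
For $a>0$, let $\cC_a$ consist of those $f\in\cC$ that are $C^2$ on $[0,a]$ and affine on $(-\infty,0]$ and on $[a,\infty)$. At $0$ and $a$, second derivatives are taken from inside $[0,a]$.

\subsection{The expected NPVs and the bail-out problem}

A strategy $\pi=(D,R)$ is a pair of adapted, non-decreasing, right-continuous processes with $D_{0-}=R_{0-}=0$. The controlled surplus solves
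\begin{equation}\label{SDE}
dU_t=\mu(U_t)\,dt+\sigma(U_t)\,dB_t+\int j(U_{t-},z)\,\tilde N(dt,dz)-dD_t+dR_t,\qquad U_{0-}=x.
\end{equation}
Write
\[
V_D^\pi(x)=\E_x\int_{[0,\infty)}e^{-qt}dD_t,\qquad V_R^\pi(x)=\E_x\int_{[0,\infty)}e^{-qt}dR_t,\qquad V^\pi=V_D^\pi-\varphi V_R^\pi .
\]
The strategy is admissible if $U$ exists for all times, $U\ge0$ and $V_R^\pi(x)<\infty$. Capital may be injected at any surplus level. For a given $\varphi>1$, we call a strategy \emph{optimal} if it maximizes $V^\pi(x)$ over all admissible strategies for every $x\ge0$.

Let $f\in\cC$ have a piecewise continuous second derivative. Then
\begin{equation}\label{Ito}
\begin{aligned}
e^{-qt}f(U_t)={}&f(x)+\int_0^te^{-qs}(\G-q)f(U_s)\,ds+\int_0^te^{-qs}f'(U_s)\,d(R^c-D^c)_s\\
&+\sum_{0\le s\le t}e^{-qs}\big[f(U_s)-f(U_s-\Delta R_s+\Delta D_s)\big]+M_t ,
\end{aligned}
\end{equation}
where $R^c,D^c$ are the continuous parts. The process $M$ is a local martingale, and a martingale if $U$ is bounded. This follows from It\^o's formula by mollifying $f$. The discontinuities of $f''$ do no harm: as $\sigma>0$, the occupation formula \cite[Section IV.7]{Pro05} shows that $U$ spends no time at any given point.

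\subsection{Construction of the double barrier strategy}

For $a>0$, the strategy $\pi_a$ is the solution of \eqref{SDE} in which the surplus $U^a$ stays in $[0,a]$, $dR$ is carried by $\{U^a=0\}$, and $dD$ is carried by $\{U^a=a\}$. A starting point $x\in\R$ or a landing point outside $[0,a]$ is moved at once to the nearest barrier. The Skorokhod map on $[0,a]$ is Lipschitz for the uniform norm \cite{KLRS07}. So Picard iteration gives a unique solution between the jumps with $\bar\jmath>1$, and these arrive at a finite rate.

We write $V_D^a$ and $V_R^a$ for the two NPVs, and $V^a=V_D^a-\varphi V_R^a$ for any real $\varphi$. If $f$ is as in \eqref{Ito} and $f''=0$ outside $[0,a]$, then
\begin{equation}\label{Dynkin}
f(x)=\E_x\int_0^\infty e^{-qt}(q-\G)f(U^a_t)\,dt+f'(a)V_D^a(x)-f'(0)V_R^a(x),\qquad x\in\R .
\end{equation}
Indeed, \eqref{Ito} for one such function with $f'(0)=-1$ and $f'(a)=1$ shows that both NPVs are finite. One then takes expectations in \eqref{Ito} and lets $t\to\infty$.

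\section{Main results: the exact conditions for optimality}\label{S3}

\subsection{Representation of the expected NPVs}

Every $f\in\cC_a$ with $f'(a)=p_1$ has the form
\begin{equation}\label{rep}
f(x)=p_1x+v-\int_0^a(y-x)^+\rho(y)\,dy,\qquad v\in\R,\quad\rho=-f''\in C[0,a],
\end{equation}
and then $f'(0)=p_1+\int_0^a\rho$. In these variables the NPVs solve a Fredholm equation.

\begin{lemma}\label{L1}
Let $a>0$, $g\in C[0,a]$ and $p_0,p_1\in\R$. There is a unique $f\in\cC_a$ with
\[
(q-\G)f=g\ \text{ on }[0,a],\qquad f'(0)=p_0,\qquad f'(a)=p_1 .
\]
For $g=0$, the pair $(\rho(a\,\cdot),v)\in C[0,1]\times\R$ depends continuously on $(a,p_0,p_1)$, and on $\sigma$ for locally uniform convergence. These statements require only that $\sigma$ be continuous and positive.

Under Assumption \ref{A1}, the functions $V_D^a$, $V_R^a$ and $V^a$ are the solutions with $g=0$ and with $(p_0,p_1)$ equal to $(0,1)$, $(-1,0)$ and $(\varphi,1)$.
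\end{lemma}

\begin{proof}
Take $p_1=0$ in \eqref{rep} and consider the map $(\rho,v)\mapsto\big((q-\G)f,\int_0^a\rho\big)$ on $C[0,a]\times\R$. It differs from the isomorphism $(\rho,v)\mapsto(\frac12\sigma^2\rho,v)$ by a compact operator, because $x\mapsto K(x,\cdot)$ is continuous into $L^1[0,a]$.

Let $f$ be in the kernel of this map. It is constant on both half-lines, so it has a global maximum at some $x\in[0,a]$. There $f'(x)=0$, $f''(x)\le0$, and the jump integral is non-positive. Hence $qf(x)\le0$. The same holds for $-f$, so $f=0$. The map is invertible by the Fredholm alternative, and a general $p_1$ only changes the right-hand side.

After rescaling $[0,a]$ to $[0,1]$, the map is norm continuous in $(a,\sigma)$, by \eqref{Kbar} and the continuity of $K$ off the diagonal. So is its inverse. The last assertion follows from \eqref{Dynkin}.
\end{proof}

Assumption \ref{A2} yields a maximum principle for first derivatives.

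\begin{lemma}\label{L2}
Let $f\in\cC$ be $C^2$ on $(0,a)$. Suppose that $f'\ge0$ outside $(0,a)$ and that $(q-\G)f$ is non-decreasing on $(0,a)$. Then $f'\ge0$ on $\R$.
\end{lemma}

\begin{proof}
We may assume that $f'>0$ outside $(0,a)$, by adding $\varepsilon(V_D^a-V_R^a)$ and then letting $\varepsilon\downarrow0$. Suppose that $m:=\sup_{x\le x'}(f(x)-f(x'))>0$. The supremum is attained at some $x<x'$ in $[0,a]$, and $f'(x)=f'(x')=0$. So both points lie in $(0,a)$, and $f''(x)\le0\le f''(x')$. By Assumption \ref{A2},
\[
\G f(x)-\G f(x')\le\int\big[f(x+j(x,z))-f(x'+j(x',z))-m\big]\lambda(dz)\le0 .
\]
Therefore $(q-\G)f(x)-(q-\G)f(x')\ge qm>0$, a contradiction.
\end{proof}

\begin{lemma}\label{L3}
For every $a>0$, we have $(V_R^a)''(a-)>0$.
\end{lemma}

\begin{proof}
For $\kappa\ge1$, let $\psi\in\cC$ be a primitive of $\beta(x)=\big(e^{\kappa(a-\max(x,-1))}-1\big)^+$. The function $\beta$ is bounded, non-negative, and convex on $[-1,\infty)$. For each $z$, the function $x\mapsto\psi(x+j)-\psi(x)-j\beta(x)$, with $j=j(x,z)$, is Lipschitz on $(0,a)$. Its derivative is almost everywhere
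\[
(1+\partial_xj)\big[\beta(x+j)-\beta(x)\big]-j\beta'(x),\qquad\text{where }1+\partial_xj\ge0 .
\]
If $\bar\jmath(z)\le1$, convexity bounds this from below by $j\,\partial_xj\,\beta'(x)\ge-\kappa\bar\jmath^{\,2}e^{\kappa(a-x)}$. If $\bar\jmath(z)>1$, it is at least $-3\kappa\bar\jmath\,e^{\kappa(a-x)}$. The rest of $(\G-q)\psi$ is $\frac12\sigma^2\beta'+\mu\beta-q\psi$. Its derivative is at least $(\frac12\sigma^2\kappa^2-C\kappa)e^{\kappa(a-x)}$, with $C$ independent of $\kappa$. Integrating these bounds shows that $(\G-q)\psi$ is non-decreasing on $(0,a)$ when $\kappa$ is large.

Lemma \ref{L2} now applies to $-V_R^a-\varepsilon\psi$ with $\varepsilon=1/\sup\beta$, and gives $-(V_R^a)'\ge\varepsilon\beta$. Both sides vanish at $a$, so $(V_R^a)''(a-)\ge\varepsilon\kappa$.
\end{proof}

\subsection{Selection of the barrier level and its optimality}

By Lemmas \ref{L1} and \ref{L3}, the \emph{barrier index}
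\[
\Phi(a)=\frac{(V_D^a)''(a-)}{(V_R^a)''(a-)},\qquad a>0,
\]
is well defined and continuous. It does not depend on $\varphi$. The function $\cL V^a(x)$ is jointly continuous in $(a,x)$. On the diagonal it equals
\begin{equation}\label{gamma}
\gamma(a):=\cL V^a(a)=-\tfrac12\sigma^2(a)(V^a)''(a-)=\tfrac12\sigma^2(a)(V_R^a)''(a-)\,\big(\varphi-\Phi(a)\big).
\end{equation}
So $\gamma$ has the sign of $\varphi-\Phi$. With $u^a(x)=V^a(x)-x$, we also have
\begin{equation}\label{above}
\cL V^a(x)=-H(x)-qu^a(a)+\int\big[u^a(x+j(x,z))-u^a(a)\big]\lambda(dz),\qquad x\ge a .
\end{equation}
Finally, uniqueness in Lemma \ref{L1} gives, for $0\le a<b$,
\begin{equation}\label{flat}
V^b\text{ affine on }[a,\infty)\quad\Longrightarrow\quad V^{a'}=V^b\text{ and }\gamma(a')=0\text{ for all }a'\in(a,b].
\end{equation}

The next lemma shows that the sign of $\gamma$ controls both the slope of $V^a$ below the barrier and the generator above it.

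\begin{lemma}\label{L4}
Fix $\varphi\in\R$.
\begin{enumerate}
\item[(1)] For every $x$, the map $a\mapsto V^a(x)$ is non-decreasing on intervals where $\gamma\ge0$ and non-increasing on intervals where $\gamma\le0$.
\item[(2)] If $a<b$, then $V_R^a\ge V_R^b$, and these two functions are not identical.
\item[(3)] If $\gamma\ge0$ on $(0,a]$, then $(V^a)'\ge1$ on $[0,\infty)$.
\item[(4)] If $\gamma\le0$ on $[a,\infty)$, then $\cL V^a\le0$ on $[a,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $b>0$. For $0<\delta\le1$, put
\[
T_\delta(x)=\E_x\int_0^\infty e^{-qt}1_{(b,b+\delta]}(U_t^{b+\delta})\,dt .
\]
This function is non-negative, and it is constant on $(-\infty,0]$ and on $[b+\delta,\infty)$. It is also non-decreasing. To see this, approximate the indicator on $[0,b+\delta]$ by continuous non-decreasing functions $g$, and use Lemma \ref{L1} with $p_0=p_1=0$, \eqref{Dynkin} and Lemma \ref{L2}.

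Next let $f\in\cC$ vanish on $(-\infty,b]$ and have $f''=1_{(b,b+\delta)}$. On $[0,b+\delta]$ we have $0\le f\le\delta$ and $0\le f'\le\delta$. The jump integral is non-negative because $f$ is convex. So \eqref{Dynkin} for $\pi_{b+\delta}$ gives $\sup T_\delta=O(\delta)$.

Now apply \eqref{Dynkin} for $\pi_{b+\delta}$ to the function $V^b$. This yields
\begin{equation}\label{var}
V^{b+\delta}(x)-V^b(x)=\E_x\int_0^\infty e^{-qt}\big(1_{(b,b+\delta]}\,\cL V^b\big)(U^{b+\delta}_t)\,dt=\gamma(b)T_\delta(x)+r_\delta(x).
\end{equation}
Here $r_\delta$ is constant on $[b+\delta,\infty)$, and $\sup|r_\delta|=o(\delta)$ because $\cL V^b$ is continuous.

A continuous function whose lower right Dini derivative is everywhere non-negative is non-decreasing. So \eqref{var} proves (1). The same argument applies to $-V_R^b$, for which the counterpart of $\gamma$ is positive by Lemma \ref{L3}. If $V_R^a=V_R^b$ with $a<b$, then $(V_R^b)''(b-)=0$, which is impossible. This proves (2).

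For (3), let $0<x<x'$ with $x<a$. Since $T_\delta$ is non-decreasing, \eqref{var} shows that $b\mapsto V^b(x')-V^b(x)$ is non-decreasing on $[x,a]$. Its value at $b=x$ is $x'-x$.

For (4), let $a\le b<b+\delta<x$ and $w=V^{b+\delta}-V^b$. As $w$ is constant on $[b+\delta,\infty)$,
\[
\cL w(x)=\int_{\{\bar\jmath>x-b-\delta\}}\big[w(x+j(x,z))-w(x)\big]\lambda(dz)-qw(x).
\]
With $T_\delta$ in place of $w$, the right-hand side is non-positive, because $T_\delta\ge0$ is maximal at $x$. With $r_\delta$ in place of $w$, it is $o(\delta)$. Since $\gamma(b)\le0$, the map $b\mapsto\cL V^b(x)$ is non-decreasing on $[a,x)$. By continuity, $\cL V^a(x)\le\cL V^x(x)=\gamma(x)\le0$.
\end{proof}

\begin{lemma}\label{L5}
We have $\Phi(0+)=1$ and $\sup\Phi=\infty$. For $\varphi=1$, we have $V^a(x)\to x+\mu(0)/q$ as $a\downarrow0$.
\end{lemma}

\begin{proof}
Write $V^a$ in the form \eqref{rep}, so that $\int_0^a\rho=\varphi-1$. By \eqref{Kbar} and \eqref{L}, there is a function $\omega$, independent of $\varphi$ and with $\omega(0+)=0$, such that
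\begin{equation}\label{small}
\big|\tfrac12\sigma^2(x)\rho(x)+H(x)+qv\big|\le\omega(a)\|\rho\|_\infty,\qquad 0\le x\le a .
\end{equation}
Comparing with $x=a$ gives $|\frac12\sigma^2\rho-\gamma(a)|\le Ca+2\omega(a)\|\rho\|_\infty$. For small $a$, and with a larger $C$, it follows that
\[
\|\rho\|_\infty\le C\big(|\gamma(a)|+a\big),\qquad\big|\tfrac12\sigma^2\rho-\gamma(a)\big|\le\tfrac12|\gamma(a)|+Ca .
\]
If $\varphi=\Phi(a)$, then $\gamma(a)=0$, and so $\Phi(a)-1=O(a^2)$. If $\varphi=1$, then $\rho$ has a zero, and so $\gamma(a)$ and $\|\rho\|_\infty$ are $O(a)$. Then \eqref{small} gives $v\to-H(0)/q=\mu(0)/q$.

Suppose that $\Phi\le\varphi$ everywhere for some $\varphi\ge1$. Then $\gamma\ge0$, and by Lemma \ref{L4} the function $u^a(x)$ is non-decreasing in both $a$ and $x$. For $a\ge1$, \eqref{above} gives $0\le\gamma(a)\le-H(a)-qu^1(0)$. This contradicts Assumption \ref{A3}.
\end{proof}

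\begin{lemma}\label{L6}
Let $\varphi>1$ and let $H$ be non-decreasing. Then $(V^a)'\le\varphi$ for every $a>0$. If also $(V^a)'\ge1$, and $\cL V^a\le0$ on $[a,\infty)$, then $\pi_a$ is optimal.
\end{lemma}

\begin{proof}
The function $f(x)=\varphi x-V^a(x)$ satisfies $(q-\G)f=\varphi H$ on $(0,a)$. So the first claim follows from Lemma \ref{L2}.

Under the further conditions, $(\G-q)V^a\le0$ on $[0,\infty)$ and $1\le(V^a)'\le\varphi$ on $\R$. Take any admissible $\pi$, and bounded stopping times $\tau_n\uparrow\infty$ that localize $M$ in \eqref{Ito}. Then
\[
V^a(x)\ge\E_x\Big[e^{-q\tau_n}V^a(0)+\int_{[0,\tau_n]}e^{-qt}(dD_t-\varphi\,dR_t)\Big].
\]
The right-hand side tends to $V^\pi(x)$.
\end{proof}

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\varphi>1$, some double barrier strategy is optimal.
\item[(ii)] We have $H\ge H(0)$, and for every $\varphi>1$ there is $a>0$ such that $V^a(x)\ge V^b(x)$ for all $b>0$ and $x\ge0$.
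\item[(iii)] The barrier index $\Phi$ is non-decreasing.
\end{enumerate}
When they hold, $H$ is non-decreasing, and $\pi_a$ is optimal for the cost $\varphi>1$ if and only if $\Phi(a)=\varphi$.
\end{theorem}

\begin{proof}
Assume (iii). Take any $a>0$ and put $\varphi=\Phi(a)$, which is at least $1$ by Lemma \ref{L5}. By \eqref{gamma} and Lemma \ref{L4}, $u^a$ is non-decreasing on $\R$, and $\cL V^a(x)\le0=\cL V^a(a)$ for $x\ge a$. The integral in \eqref{above} is non-decreasing in $x$, by Assumption \ref{A2}. Hence $H(x)\ge H(a)$ for $x\ge a$. As $a$ was arbitrary, $H$ is non-decreasing. By Lemma \ref{L6}, $\pi_a$ is optimal whenever $\varphi=\Phi(a)>1$. By Lemma \ref{L5}, every $\varphi>1$ is a value of $\Phi$. This proves (i) and (ii).

Now assume (i) or (ii). For $\varphi\ge1$, let $A(\varphi)$ be the set of $a>0$ such that $V^a\ge V^b$ for all $b>0$. It is non-empty for $\varphi>1$. We show that these sets leave no gaps.

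\emph{Step 1: if $a\in A(\varphi)$, then $\Phi(a)=\varphi$.} Otherwise $\gamma$ has a constant non-zero sign near $a$. By Lemma \ref{L4}(1), $V^b\ge V^a$ for $b$ close to $a$ on one side, so that $V^b=V^a$. Then \eqref{flat} shows that $\gamma$ vanishes between $a$ and $b$, a contradiction. This also proves the ``only if'' part of the last assertion.

By Step 1 and Lemma \ref{L1}, the set $A=\bigcup_{\varphi\ge1}A(\varphi)$ is closed in $(0,\infty)$. Also $(1,\infty)\subset\Phi(A)\subset[1,\infty)$.

\emph{Step 2: $\Phi$ is non-decreasing on $A$.} Let $a,b\in A$ with $\Phi(a)<\Phi(b)$. Adding the inequalities that express the optimality of $a$ and of $b$ gives $(\Phi(b)-\Phi(a))(V_R^a-V_R^b)\ge0$. By Lemma \ref{L4}(2), $a<b$.

\emph{Step 3: $A$ is an unbounded interval.} The set $A$ is unbounded, because $\Phi$ is continuous on $(0,\infty)$ and is non-decreasing and unbounded on $A$. Suppose that $a<b$ belong to $A$ and that $(a,b)\cap A=\emptyset$. Since $\Phi(A)$ omits no value above $1$, Step 2 gives $\Phi(a)=\Phi(b)$. For this common cost, $V^a=V^b$. Then \eqref{flat} gives $(a,b)\subset A$, a contradiction.

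\emph{Step 4: levels near zero.} If $A=(0,\infty)$, then (iii) is proved. Otherwise $A=[a_0,\infty)$ with $\Phi(a_0)=1$. Let $a_1$ be the largest point of $A$ at which $\Phi=1$, and let $f$ be $V^{a_1}$ for $\varphi=1$. We claim that $f$ is affine.

Under (i), take $a>a_1$ and $\varphi=\Phi(a)$. Then $V^a$ is the value function of the control problem. As immediate lump-sum payments and injections are admissible, $1\le(V^a)'\le\Phi(a)$. Letting $a\downarrow a_1$ gives $f'\equiv1$.

Under (ii), put $f_0(x)=x+\mu(0)/q$. Then $(q-\G)f_0=H-H(0)\ge0$, so $f\le f_0$ by \eqref{Dynkin}. On the other hand $a_1\in A(1)$, so $f\ge f_0$ by Lemma \ref{L5}.

In both cases \eqref{flat} gives $\Phi=1$ on $(0,a_1]$, and (iii) follows.
\end{proof}

\begin{remark}
Without jumps, the closed form in \cite{Zhu22} gives $\Phi(a)=W_{(q)}^{122}(0,a)/W_{(q)}^{122}(a,a)$, in terms of the bivariate $q$-scale function used there. The function $\varsigma(a)$ whose zero selects the barrier in that paper is a positive multiple of $\Phi(a)-\varphi$. Proposition 2 of \cite{Zhu22} is the comparison of levels in (ii), for constant $\sigma$, $\mu\le0$ and $\mu'<q$.
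\end{remark}

\subsection{The condition on the coefficients}

Given $x_1<x_2<x_3$, write $\Delta_1g=g(x_2)-g(x_1)$ and $\Delta_2g=g(x_3)-g(x_2)$. For a non-decreasing function $g$, we call $k$ \emph{$g$-convex} on an interval if
\begin{equation}\label{conv}
\Delta_2k\,\Delta_1g\ge\Delta_1k\,\Delta_2g
\end{equation}
for all such triples in the interval. When $g$ is continuous and strictly increasing, this says that $k\circ g^{-1}$ is convex. If $k$ is convex and non-increasing, and $g$ is convex and non-decreasing, then $k$ is $g$-convex. Consider two conditions.
\begin{enumerate}
\item[(C)] $H$ is non-decreasing, and $K(\cdot,y)$ is $H$-convex on $(y,\infty)$ for every $y\ge0$.
\item[(J)] $K(\cdot,y)$ is $K(\cdot,y')$-convex on $(y,y')$ whenever $0\le y<y'$.
\end{enumerate}
Condition (J) is a compatibility condition between negative and positive jumps. It holds if the jumps are one-sided, since one of the two functions then vanishes. It also holds if $j(\cdot,z)$ is affine for every $z$, since both functions are then convex. In particular it holds for all L\'evy jumps.

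\begin{lemma}\label{L7}
Assume (C) and (J). Let $g\in\cC$ be concave and non-decreasing. Suppose that it is affine on $(-\infty,0]$ and on $[x_1,x_3]\subset[0,\infty)$. Then $\cL g(x_2)\ge\min\{\cL g(x_1),\cL g(x_3)\}$ for every $x_2\in(x_1,x_3)$.
\end{lemma}

\begin{proof}
Let $p\ge0$ be the slope of $g$ on $[x_1,x_3]$, and let $\rho=-g''\ge0$. On this interval $-\cL g=P+k+\text{const}$, where
\[
P=pH+\int_{x_3}^\infty K(\cdot,y)\rho(y)\,dy,\qquad k=\int_0^{x_1}K(\cdot,y)\rho(y)\,dy .
\]
Here $P$ is non-decreasing and $k$ is non-increasing. As \eqref{conv} is bilinear, (C) and (J) give $|\Delta_2k|\,\Delta_1P\le|\Delta_1k|\,\Delta_2P$. If the claim failed, we would have $\Delta_1P>|\Delta_1k|$ and $|\Delta_2k|>\Delta_2P$. Multiplying these two inequalities gives a contradiction.
\end{proof}

In the other direction, suppose that $H$ is non-decreasing but $k=K(\cdot,y)$ is not $H$-convex on $(y,\infty)$. Then $|\Delta_2k|\,\Delta_1H>|\Delta_1k|\,\Delta_2H$ for some triple with $x_1>y$. Choose $\theta$ strictly between $\Delta_2H/|\Delta_2k|$ and $\Delta_1H/|\Delta_1k|\in(0,\infty]$. Then $\theta>0$, and
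\begin{equation}\label{bump}
F=H+\theta K(\cdot,y)\quad\text{satisfies}\quad F(x_2)>\max\{F(x_1),F(x_3)\}.
\end{equation}

By the problem with \emph{premium level} $c\in\R$ we mean the problem with drift $\mu+c$. By the problem with \emph{solvency level} $y\ge0$ we mean the problem with constraint $U\ge y$, in which double barrier strategies have their lower barrier at $y$. A translation turns the latter into the original problem with shifted coefficients. Both changes preserve Assumptions \ref{A1}--\ref{A3}, (C) and (J).

\begin{proposition}\label{P1}
Fix the solvency level $y\ge0$. Suppose that for all large premium levels $c$ and every $\varphi>1$, some double barrier strategy is optimal. Then, on $(y,\infty)$, $H$ is non-decreasing and $K(\cdot,y)$ is $H$-convex.
\end{proposition}

\begin{proof}
We may take $y=0$. By Theorem \ref{T1}, $H$ is non-decreasing. In this proof $\G$ and $H$ refer to the drift $\mu$, while $U^a$ and the NPVs refer to the drift $\mu+c$. Fix $a,x>0$ and let $c\to\infty$.

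Apply \eqref{Dynkin} to a function with $f'(w)=(a-w^+)^+$. It shows that $c\,\E_x\int_0^\infty e^{-qt}(a-U^a_t)\,dt$ stays bounded. Hence
\begin{equation}\label{conc}
\E_x\int_0^\infty e^{-qt}g(U^a_t)\,dt\longrightarrow g(a)/q
\end{equation}
for every bounded measurable $g$ on $[0,a]$ that is continuous at $a$.

Counting only the injections caused by jumps gives $V_R^a(x)\ge\E_x\int_0^\infty e^{-qt}K(U_t^a,0)\,dt$. By truncation and \eqref{conc}, $\liminf V_R^a(x)\ge K(a,0)/q$. For the opposite bound, let $0<\varepsilon<a\wedge x$ and $f_\varepsilon(w)=\varepsilon^{-1}\int_0^\varepsilon(s-w)^+ds$. Since $f_\varepsilon(x)=0$ and $cf_\varepsilon'\le0$, \eqref{Dynkin} and \eqref{conc} give
\[
V_R^a(x)\le\E_x\int_0^\infty e^{-qt}(\G-q)f_\varepsilon(U_t^a)\,dt\longrightarrow\frac1{q\varepsilon}\int_0^\varepsilon K(a,s)\,ds .
\]
Letting $\varepsilon\downarrow0$, we conclude that $V_R^a(x)\to K(a,0)/q$. Now \eqref{Dynkin} for the identity function yields
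\[
V^a(x)-x-\frac cq=-\E_x\int_0^\infty e^{-qt}H(U_t^a)\,dt-(\varphi-1)V_R^a(x)\longrightarrow-\frac{H(a)+(\varphi-1)K(a,0)}{q}.
\]
By Theorem \ref{T1} and Lemma \ref{L4}(1), the left-hand side is quasi-concave in $a$ for large $c$. So is its limit, for every $\varphi>1$. This excludes \eqref{bump}.
\end{proof}

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A3} and condition (J), the following are equivalent.
\begin{enumerate}
\item[(a)] Condition (C) holds.
\item[(b)] With the given volatility, some double barrier strategy is optimal for every solvency level $y\ge0$, every premium level $c$ and every $\varphi>1$.
\item[(c)] With solvency level $0$, some double barrier strategy is optimal for every locally Lipschitz volatility $\sigma>0$, every premium level $c$ and every $\varphi>1$.
\end{enumerate}
Each of (b) and (c) implies (a) even without (J).
\end{theorem}

\begin{proof}
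\emph{(a) implies (b) and (c).} Conditions (C) and (J) do not involve $\sigma$ and are preserved by changes of $c$ and $y$. So it is enough to treat $c=y=0$. Fix $\varphi>1$. By Lemma \ref{L5}, there is a smallest $a>0$ with $\Phi(a)=\varphi$, and $\gamma>0$ on $(0,a)$. Put $f=V^a$. By Lemmas \ref{L4}(3) and \ref{L6}, $1\le f'\le\varphi$. It remains to prove that $\cL f\le0$ on $(a,\infty)$.

We first show that $f$ is concave. Let $\hat f$ be its least concave majorant on $\R$. The bounds on $f'$ give $\hat f=f$ outside $(0,a)$. The derivative $\hat f'$ equals $f'$ on $\{\hat f=f\}$ and is constant on each complementary interval, so $\hat f\in\cC$. Suppose that $m=\max(\hat f-f)>0$. Let the maximum be attained at $x_2$, and let $(x_1,x_3)\subset(0,a)$ be the component of $\{\hat f>f\}$ containing $x_2$. At all three points $f'=\hat f'$. Moreover $f''\le0$ at $x_1$ and $x_3$, and $f''(x_2)\ge0$. Since $\cL f=-\frac12\sigma^2f''$ on $[0,a]$, the first line of \eqref{L} gives
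\[
\cL\hat f(x_i)\ge\cL f(x_i)\ge0\quad(i=1,3),\qquad\cL\hat f(x_2)\le\cL f(x_2)-qm<0 .
\]
This contradicts Lemma \ref{L7}. Hence $\rho=-f''\ge0$.

Now suppose that $\cL f(x_3)>0$ for some $x_3>a$. We have $\rho(a)=0$, but by \eqref{flat} $\rho$ does not vanish on any interval $(b,a)$. So we can let $x_1\uparrow a$ along points with $\rho(x_1)=\max_{[x_1,a]}\rho>0$. Put
\[
g(x)=f(x)+\int_{x_1}^a(x-y)^+\rho(y)\,dy .
\]
This function is concave and increasing, and it is affine on $(-\infty,0]$ and on $[x_1,\infty)$. By \eqref{Kbar} and \eqref{L}, $\cL g-\cL f=o(\rho(x_1))$ uniformly on $[0,x_3]$. Therefore
\[
\cL g(x_1)=\big(\tfrac12\sigma^2(a)+o(1)\big)\rho(x_1),\qquad\cL g(a)=o(\rho(x_1)),\qquad\cL g(x_3)\to\cL f(x_3)>0 .
\]
This contradicts Lemma \ref{L7} with $x_2=a$. By Lemma \ref{L6}, $\pi_a$ is optimal.

\emph{(b) implies (a).} This follows from Proposition \ref{P1}.

\emph{(c) implies (a).} By Theorem \ref{T1}, $H$ is non-decreasing. Suppose that (C) fails, so that \eqref{bump} holds, and put $a=x_2$. Choose $\rho_0\in C[0,a]$ that is positive on $[0,x_1)$ and zero on $[x_1,a]$, with mass close to $\theta$ concentrated near $y$ and uniformly small values elsewhere. Then $F_0=H+\int K(\cdot,s)\rho_0(s)\,ds$ still satisfies the inequality in \eqref{bump}. Fix $\ell$ with
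\[
\max\{F_0(x_1),F_0(x_3)\}<\ell<F_0(a).
\]
For $\rho\in C[0,a]$, let $f_\rho$ be given by \eqref{rep} with $p_1=1$ and $v=(c-\ell)/q$. Let $\cL_c$ be the operator \eqref{L} for the drift $\mu+c$. Then
\[
\cL_cf_{\rho_0}=c\,(f_{\rho_0}'-1)+Q,
\]
where $Q$ is continuous, does not depend on $c$, and equals $\ell-F_0$ on $[x_1,\infty)$. We have $Q(x_1)>0$, and $f_{\rho_0}'>1$ on $[0,x_1)$. So we can fix $c$ so large that $f=f_{\rho_0}$ satisfies
\begin{equation}\label{signs}
\cL_cf>0\ \text{ on }[0,x_1],\qquad\cL_cf(a)<0<\cL_cf(x_3),\qquad f'(0)>1 .
\end{equation}

For small $\varepsilon>0$, the map $\rho\mapsto\rho_0+\varepsilon\cL_cf_\rho$ is a contraction on $C[0,a]$. Its fixed point $\rho$ tends to $\rho_0$ as $\varepsilon\downarrow0$. Fix $\varepsilon$ so small that $f=f_\rho$ still satisfies \eqref{signs}. Define a continuous positive function $\sigma$ on $[0,a]$ by
\[
\frac2{\sigma^2}=\varepsilon+\frac{\rho_0}{\cL_cf}\ \text{ on }[0,x_1],\qquad\frac2{\sigma^2}=\varepsilon\ \text{ on }[x_1,a].
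\]
Then $\frac12\sigma^2f''+\cL_cf=0$ on $[0,a]$. Put $\varphi=f'(0)$, and replace $\sigma$ by a smooth positive function on $[0,\infty)$ that is uniformly close to it on $[0,a]$. By Lemma \ref{L1}, the resulting model has $\gamma(a)<0<\cL_cV^a(x_3)$. By (c) and Theorem \ref{T1}, its barrier index is non-decreasing, so $\gamma<0$ on $[a,\infty)$. This contradicts Lemma \ref{L4}(4).
\end{proof}

\begin{corollary}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $j\ge0$; this includes all diffusions satisfying them. Then some double barrier strategy is optimal for every $\varphi>1$ if and only if $\mu'\le q$ almost everywhere.
\end{corollary}

\begin{proof}
Necessity is part of Theorem \ref{T1}. Since $K(\cdot,y)=0$ on $(y,\infty)$, sufficiency follows from Theorem \ref{T2}.
\end{proof}

\section{Case study}\label{S4}

\subsection{L\'evy jumps and an arbitrary drift}

Let $j(x,z)=z$, where $\lambda$ is a measure on $\R\setminus\{0\}$ with $\int(|z|\wedge z^2)\lambda(dz)<\infty$. Write $\bar\lambda(t)=\lambda((-\infty,-t))$ for the tail of the claims. Condition (J) holds, and $K(x,y)=\int_{x-y}^\infty\bar\lambda(t)\,dt$ for $x>y$.

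\begin{proposition}\label{P2}
Let $\mu$ and $\sigma$ satisfy Assumptions \ref{A1} and \ref{A3}.
\begin{enumerate}
\item[(1)] Suppose that $\mu\in C^2$ with $\mu'<q$, and that $\bar\lambda$ is positive and $C^1$ on $(0,\infty)$. Let $\eta=-\bar\lambda'/\bar\lambda$. Then the statements of Theorem \ref{T2} hold if and only if
\begin{equation}\label{hazard}
\mu''(x)\le\big(q-\mu'(x)\big)\inf_{0<t\le x}\eta(t)\qquad\text{for all }x>0 .
\end{equation}
If $\eta$ is non-increasing, then \eqref{hazard} is also equivalent to statement (b) for the single solvency level $0$.
\item[(2)] The statements of Theorem \ref{T2} hold for every $\lambda$ with $\int(|z|\wedge z^2)\lambda(dz)<\infty$ if and only if $\mu$ is concave and $\mu'\le q$ almost everywhere.
\end{enumerate}
\end{proposition}

\begin{proof}
In (1), $K(\cdot,y)$ is $H$-convex exactly when $\bar\lambda(x-y)/(q-\mu'(x))$ is non-increasing in $x>y$. Taking logarithmic derivatives, this means $\mu''(x)\le(q-\mu'(x))\,\eta(x-y)$. Letting $y$ range over $[0,x)$ gives \eqref{hazard}. If $\eta$ is non-increasing, the case $y=0$ implies all the others, and Proposition \ref{P1} applies.

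In (2), if $H$ is convex and non-decreasing, then (C) holds because $K(\cdot,y)$ is convex and non-increasing on $(y,\infty)$. Conversely, take $\lambda=\delta_{-n}$. Then $K(x,0)=n-x$ on $(0,n)$, and \eqref{conv} says that $H$ is convex there. Now let $n\to\infty$.
\end{proof}

Neither the claim frequency, nor the positive jumps, nor the volatility enters \eqref{hazard}.

\subsection{Ornstein--Uhlenbeck processes with jumps}

Let $\mu(x)=c-\vartheta x$ with $\vartheta>-q$. Let $j(x,z)=z_1+z_2x$, where $\lambda$ is a measure on $\R\times[-1,\infty)$ with $\int(|z|\wedge|z|^2)\lambda(dz)<\infty$. This allows claims, gains and jumps in investment returns. Here $H$ is affine and increasing, and $K(\cdot,y)$ is convex on each side of $y$. So (C) and (J) hold. For every locally Lipschitz $\sigma>0$ and every $\varphi>1$, the strategy $\pi_a$ with $\Phi(a)=\varphi$ is optimal. The case $\vartheta=0$, $z_2=0$ and constant $\sigma$ is that of an integrable L\'evy process with a Gaussian part.

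\subsection{The exponentially decayed mean-reversion drift with claims}

Take the second model of \cite{Zhu22} with a premium level $c$:
\[
\mu(x)=c+\nu\big(e^{-2lx}-1\big),\qquad\sigma\equiv1,\qquad\nu,l>0 .
\]
This drift is strictly convex, and $\mu'<0$. Without claims, a double barrier strategy is therefore optimal for all $c$ and all $\varphi>1$.

Now add exponential claims with mean $1/\eta$, arriving at any positive rate. The ratio
\[
\frac{\mu''(x)}{q-\mu'(x)}=\frac{4l^2\nu e^{-2lx}}{q+2l\nu e^{-2lx}}
\]
is largest at $x=0$. By Proposition \ref{P2}(1), a double barrier strategy is optimal for all $c\in\R$ and all $\varphi>1$ if and only if
\[
\frac1\eta\le\frac{q+2l\nu}{4l^2\nu}.
\]
For any larger mean claim size there are $c$ and $\varphi$ for which no double barrier strategy is optimal. This happens even though double barrier strategies are optimal for this drift without claims, and for these claims with a constant drift.

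\end{document}
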